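# Newton's method with least-squares multipliers may recognize optimal points very slowly or not at all

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Newton–Lagrange method with least-squares multipliers near minimizers that have no Lagrange multipliers. We assume that the constraint Jacobian loses one unit of rank and that the degenerate constraint has a definite reduced Hessian, with condition number $\kappa$. If $\kappa<3$, the method converges from an open set of initial points. If $\kappa\le2$, the least-squares KKT residual tends to zero along every sequence that converges to the minimizer and is not superlinear, but from an open set of initial points it decays no faster than $k^{-1/2}$. Examples in two variables show that both thresholds and the constant in the lower bound are sharp. We also prove, for almost every initial point with the appropriate signs, the behavior that Andreani, Martínez and Santos observed numerically on a cusp.

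**Keywords** Constrained optimization · Newton–Lagrange method · Least-squares multipliers · Sequential optimality conditions · Stopping criteria

**Mathematics Subject Classification** 90C30 · 90C46 · 90C55

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^m$ be of class $C^3$, with $n>m$, and consider the problem

$$\text{Minimize } f(x)\quad\text{subject to}\quad h(x)=0. \tag{1}$$

Given $x^k$ and a multiplier estimate $\lambda^k$, let $H_k=\nabla^2f(x^k)+\sum_i\lambda_i^k\nabla^2h_i(x^k)$. The Newton–Lagrange method solves

$$H_kd+\nabla h(x^k)\mu=-\nabla f(x^k),\qquad \nabla h(x^k)^Td=-h(x^k), \tag{2}$$

and sets $x^{k+1}=x^k+d$ and $\lambda^{k+1}=\mu$. The smallest Karush–Kuhn–Tucker (KKT) residual available at $x$, in the Euclidean norm, is

$$\underline r(x)=\min_\lambda\|\nabla f(x)+\nabla h(x)\lambda\|.$$

It is attained at the least-squares multiplier $\underline\lambda(x)$. We write $\underline r^k=\underline r(x^k)$.

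Every local minimizer, even one without Lagrange multipliers, is the limit of points along which $\underline r$ tends to zero [1]. This justifies stopping when $\underline r^k$ and $\|h(x^k)\|$ are small. Some Augmented Lagrangian and globalized stabilized methods produce such points [4,5]. Newton's method need not. Its own residual may stay away from zero [3], and Andreani, Martínez and Santos [2] showed that even $\underline r^k$ may do so while $x^k$ converges to a minimizer. In their terminology, the method belongs to the Third Class.

Remark 2 of [2] discusses a possible remedy, which is to put $\lambda^k=\underline\lambda(x^k)$ in $H_k$. We call this the *LS-Newton method*, and say that its step is well defined when (2) has a unique solution. The method is classical and converges quadratically at regular solutions [6,8]. It is reported in [2] that its residual tends to zero on the counterexample of that paper, and the general case is left open. So one may ask on which problems the remedy works, and at what cost.

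In Sect. 2 we determine its behavior on

$$\text{Minimize } x_1\quad\text{subject to}\quad x_1^2+c\,x_2^2=0, \tag{3}$$

starting off the coordinate axes. For $c=1$, the example of [2], a residual $\varepsilon$ takes about $1/(4\varepsilon^2)$ iterations, although each iteration roughly halves the error. For $2<c<3$ the method converges and the residual stays away from zero. For $c\ge3$ it does not converge.

In Sect. 3 we show that the numbers 2 and 3, and the slow decay, govern all minimizers of this type, for any $n>m$ and arbitrary higher-order terms. In Sect. 4 we settle the other example left open in [2], a cusp for which only numerical evidence was given.

Separating the direction of the iterates from their length is a standard device for singular Newton iterations [7], and a scale-free change of variables is also the main tool of [2]. We know of no earlier general analysis of LS-Newton in the absence of multipliers.

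## 2 A family of examples

Let $A$ be symmetric positive definite, of order at least two and with condition number $\kappa$. Let $g\ne0$, and consider

$$\text{Minimize } g^Tz\quad\text{subject to}\quad \tfrac12z^TAz=0. \tag{4}$$

For $z\neq0$, the least-squares multiplier and residual are

$$\lambda_Q(z)=-\frac{g^TAz}{\|Az\|^2},\qquad r_Q(z)=\|g+\lambda_Q(z)Az\|.$$

The residual vanishes exactly on the line $L$ spanned by $A^{-1}g$. In terms of $v=\lambda_Q(z)d$, system (2) reads

$$Av+\mu Az=-g,\qquad z^TAv=-\tfrac12\lambda_Q(z)\,z^TAz. \tag{5}$$

Its unique solution has $v=G(z)-\lambda_Q(z)z$, where

$$G(z)=\frac{\lambda_Q(z)}2z-A^{-1}g+\frac{g^Tz}{z^TAz}z.$$

Thus the next iterate is $z^+=G(z)/\lambda_Q(z)$ whenever $\lambda_Q(z)\ne0$. The map $G$ is smooth for $z\ne0$, and $G(tz)=G(z)$ for $t\ne0$.

Put $\|z\|_A^2=z^TAz$, $\gamma=\|A^{-1}g\|_A$ and $e_1=A^{-1}g/\gamma$. On $L$ we have $G(z)=-\gamma e_1/2$ and $z^+=z/2$. Every $z\notin L$ can be written as

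$$z=s(ue_1+e_2),\qquad \|e_2\|_A=1,\quad e_1^TAe_2=0,$$

uniquely up to a simultaneous change of sign of $s,u,e_2$. Define

$$b=\frac{(Ae_1)^TAe_2}{\|Ae_1\|^2},\qquad c=\frac{\|Ae_2\|^2}{\|Ae_1\|^2},\qquad \Delta=2-c+3b^2,$$

and

$$\begin{aligned}
N&=u^2+2bu+c,\qquad D=(u+b)(1+u^2),\\
E&=2uN-D=u^3+3bu^2+(2c-1)u-b,\\
F&=uD+2N=u^4+bu^3+3u^2+5bu+2c.
\end{aligned}$$

Since $c>b^2$, we have $N>0$. Substitution gives

$$\lambda_Q=-\frac{\gamma(u+b)}{sN},\qquad r_Q^2=\|g\|^2\,\frac{c-b^2}{N},\qquad G=-\frac{\gamma\,(Fe_1-Ee_2)}{2N(1+u^2)}. \tag{6}$$

Progress toward $L$ will be measured by $V(z)=(u-b)^2$.

**Lemma 1** *The map $G$ never vanishes. For $z\notin L$, we have $G(z)\in L$ if and only if $E=0$. If $E\ne0$, then*

$$V(G(z))-V(z)=\frac{4(1+u^2)NR}{E^2},\qquad R=\Delta u^2+2b(1+c)u+c-b^2. \tag{7}$$

*Proof* Expanding, we find $F+uE=2N(1+u^2)$ and $F-(u-2b)E=2R$. The first identity and (6) give the first two claims. If $E\ne0$, then $G(z)$ has the same $e_2,b,c$ as $z$, and $u$ is replaced by $u^+=-F/E$. The left side of (7) is $(u^+-u)(u^++u-2b)$, and the two identities evaluate these factors. □

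Let $\mathcal C$ be the cone of nonzero vectors that lie in $L$ or satisfy $|u|\ge\sqrt3$.

**Lemma 2**

(a) *For every $e_2$, we have $c-b^2\ge1/\kappa$ and $\Delta/(c-b^2)\le2\kappa-1$.*

(b) *If $\kappa\le2$, then $R>0$ for all $z\notin L$.*

(c) *If $\kappa<3$ and $z\in\mathcal C$, then $\lambda_Q(z)\ne0$, $\|z^+\|_A<\|z\|_A$ and $G(z)\in\operatorname{int}\mathcal C$. Moreover, $G(z)\in L$ only if $z\in L$.*

*Proof* Let $\nu_1\le\nu_2$ be the eigenvalues of $\begin{bmatrix}1&b\\b&c\end{bmatrix}$. Up to a common factor, they are the extreme values of $\|Av\|^2/v^TAv$ on the span of $e_1,e_2$. Hence $\nu_2\le\kappa\nu_1$. Both $1$ and $c$ lie in $[\nu_1,\nu_2]$, so $\nu_1\ge1/\kappa$, $\nu_2\ge1$ and $c\le\kappa$. Part (a) follows from $c-b^2=\nu_1\nu_2$ and

$$\frac{\Delta}{c-b^2}=\frac2{\nu_1}+\frac2{\nu_2}-3.$$

If $\kappa\le2$, then $(1+c)^2\le\frac92(c-b^2)$, which gives $9b^2\le(2-c)(2c-1)\le3(2-c)$. For $c=2$ we get $b=0$ and $R=2$. For $c<2$ we have $\Delta>0$ and

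$$\Delta(c-b^2)-b^2(1+c)^2\ge(c-b^2)\left(2-c-\tfrac32b^2\right)>0,$$

so $R$ has no real root. This proves (b).

Part (c) is clear on $L$, so assume $u\ge\sqrt3$. We have $c<3$ and $2|b|\le\nu_2-\nu_1<(1+c)/2$. Thus $|b|<1$, $D>0$ and $\lambda_Q\ne0$.

If $b\ge0$, then $E>u^3-u>0$. If $b<0$, then $c>-4b-1$ gives $E>u^3-3u+b(3u^2-8u-1)$. This bound is affine in $b$ and nonnegative at $b=0$ and $b=-1$, so again $E>0$. Moreover,

$$3D-2uN=(u-b)(u^2-3)+2(3-c)u>0.$$

Therefore $\rho=uN/D$ lies in $(1/2,3/2)$. By (6), $z^+=z/2+(s\rho/u)(e_1-ue_2)$, and so

$$\frac{\|z^+\|_A^2}{\|z\|_A^2}=\frac14+\frac{\rho^2}{u^2}<1,\qquad |u^+|=\frac{u^2+2\rho}{(2\rho-1)u}>\frac{u^2+3}{2u}\ge\sqrt3.\qquad\square$$

**Theorem 1** *Apply LS-Newton to (3), with $c\ge1/2$ and $x_1^0x_2^0\ne0$. All the steps are well defined, and the following statements hold.*

(a) *If $c\le2$, then $\|x^{k+1}\|/\|x^k\|\to1/2$. Moreover, $k(\underline r^k)^2\to c/(8-4c)$ if $c<2$, and $k(\underline r^k)^4\to1/4$ if $c=2$.*

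(b) *If $c>2$, then*

$$\frac{\|x^{k+1}\|}{\|x^k\|}\to\frac{c-1}2,\qquad \underline r^k\to\sqrt{\frac{c-2}{c-1}}.$$

*The sequence converges to the minimizer if $c<3$, stays away from it if $c=3$, and is unbounded if $c>3$.*

*Proof* Scaling the constraint changes neither iterates nor residuals. So take $A=\operatorname{diag}(1,c)$, $g=(1,0)^T$ and $e_2=(0,c^{-1/2})^T$. Then $b=0$, the two meanings of $c$ agree, $s=\sqrt c\,x_2$ and $V=x_1^2/(cx_2^2)$. As $D,E,F$ do not vanish for $u\ne0$, the iterates exist and stay off the axes. By (6) and (7),

$$V_{k+1}-V_k=\frac{4(V_k+1)(V_k+c)\big((2-c)V_k+c\big)}{V_k(V_k+2c-1)^2}, \tag{8}$$

$$\frac{x_2^{k+1}}{x_2^k}=-\frac{V_k+2c-1}{2(V_k+1)},\qquad(\underline r^k)^2=\frac c{V_k+c},\qquad \|x^k\|^2=(x_2^k)^2(1+cV_k). \tag{9}$$

If $c\le2$, then $V_k$ increases and cannot have a finite limit. Hence $V_{k+1}-V_k\to4(2-c)$, and $V_{k+1}^2-V_k^2\to16$ when $c=2$. Now (9) gives (a).

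If $c>2$, put $V_*=c/(c-2)$. By (8), $V_{k+1}-V_k$ has the sign of $V_*-V_k$. From $u^+=-F/E$ we also obtain

$$\sqrt{V_kV_{k+1}}-V_*=\frac{(V_k-V_*)(V_k+3)}{V_k+2c-1}.$$

Thus, unless $V_k=V_*$, the number $V_{k+1}/V_*$ lies strictly between $V_k/V_*$ and $V_*/V_k$. So $|\log(V_k/V_*)|$ decreases, and continuity of the recurrence forces $V_k\to V_*$. The limits in (b) follow from (9), and they settle the cases $c\ne3$.

For $c=3$, the map $V_k\mapsto V_{k+1}$ has derivative $1/2$ at $V_*$. Hence $|x_2^{k+1}/x_2^k|\to1$ geometrically, and $|x_2^k|$ has a positive limit. □

*Remark 1* With $c=5/2$, the error decreases with asymptotic factor $3/4$ while $\underline r^k\to1/\sqrt3$. Thus LS-Newton belongs to the Third Class.

*Remark 2* With $c=1$, the test $\underline r^k\le\varepsilon$ first holds after $(1+o(1))/(4\varepsilon^2)$ iterations, as $\varepsilon\to0$. The error is then $2^{-(1+o(1))/(4\varepsilon^2)}$. For $\varepsilon=10^{-2}$ the leading terms give 2500 iterations and an error near $10^{-750}$.

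## 3 Problems with general equality constraints

Let $x^*$ be feasible for (1) and suppose that $\nabla h(x^*)$ has rank $m-1$. Let $\eta\ne0$ satisfy $\nabla h(x^*)\eta=0$. Let $A$ be the restriction of the form $\sum_i\eta_i\nabla^2h_i(x^*)$ to the null space of $\nabla h(x^*)^T$, and let $g$ be the orthogonal projection of $\nabla f(x^*)$ on that space. Throughout this section we make the following assumption.

**Assumption A** *For a suitable sign of $\eta$, the matrix $A$ is positive definite, and $g\ne0$.*

The condition number $\kappa$ of $A$ does not depend on the choice of $\eta$. LS-Newton commutes with rigid motions of $\mathbb R^n$ and is unaffected by nonsingular linear transformations of $h$. We may therefore take $x^*=0$, $x=(y,z)\in\mathbb R^{m-1}\times\mathbb R^{n-m+1}$ and $h=(\bar h,h_m)$, with

$$\bar h(x)=y+O(\|x\|^2),\qquad \nabla h_m(0)=0,\qquad A=\nabla^2_{zz}h_m(0),\qquad g=\nabla_zf(0).$$

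In this form one sees that $x^*$ is an isolated feasible point, hence a strict local minimizer, and that it has no Lagrange multipliers. If $m=1$, then $y$ and $\bar h$ are absent. The linearization of $\bar h$ shows that any step from $x$ near $0$ to $x^+$ satisfies

$$y^+=O(\|x\|^2+\|x\|\,\|x^+\|). \tag{10}$$

For $z\ne0$, put $\delta(x)=\|x\|+\|y\|/\|z\|$. We write $\alpha\asymp\beta$ when $\alpha=O(\beta)$ and $\beta=O(\alpha)$.

**Lemma 3** *There is $\delta_0>0$ with the following properties. If $\delta=\delta(x)\le\delta_0$, then $\nabla h(x)$ has rank $m$, and the last component $\lambda$ of $\underline\lambda(x)$ satisfies*

$$(\lambda-\lambda_Q(z))\|z\|=O(\delta),\qquad \underline r(x)=r_Q(z)+O(\delta). \tag{11}$$

*If also $|\lambda|\ge1/\delta_0$, the LS-Newton step is well defined and*

$$\lambda z^+=G(z)+O(\delta+1/|\lambda|),\qquad \|x^+\|\asymp1/|\lambda|,\qquad\delta(x^+)=O(\|x^+\|). \tag{12}$$

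*Proof* Choose an orthonormal basis $Z=\begin{bmatrix}0\\I\end{bmatrix}+O(\|x\|)$ of the null space of $\nabla\bar h(x)^T$. Then

$$\hat g:=Z^T\nabla f(x)=g+O(\delta),\qquad \hat a:=Z^T\nabla h_m(x)=Az+O(\delta\|z\|).$$

In particular $\hat a\ne0$, so the rank is $m$. Eliminating the first $m-1$ multipliers gives $\lambda=-\hat a^T\hat g/\|\hat a\|^2$ and $\underline r(x)=\|\hat g+\lambda\hat a\|$. This proves (11). It also shows that $|\lambda|\|x\|=O(1)$, so the eliminated multipliers are bounded. Hence the Hessian of the Lagrangian is $H=\lambda\nabla^2h_m(0)+O(1)$.

Let $d_0$ be the minimum-norm solution of $\nabla\bar h(x)^Td_0=-\bar h(x)$, so that $d_0=O(\delta\|z\|)$. With $d=d_0+Zv/\lambda$, system (2) reduces to

$$\frac{Z^THZ}{\lambda}v+\tilde\mu\frac{\hat a}{\|z\|}=-\hat g-Z^THd_0,\qquad \frac{\hat a^Tv}{\|z\|}=-\frac{\lambda\,(h_m+\nabla h_m^Td_0)}{\|z\|},$$

where $\tilde\mu=\mu_m\|z\|$. The other components of $\mu$ are then uniquely determined.

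We have $Hd_0=O(\delta)$ and $h_m+\nabla h_m^Td_0=\frac12z^TAz+O(\delta\|z\|^2)$. So the data of the reduced system differ by $O(\delta+1/|\lambda|)$ from those of (5) at $z/\|z\|$. The matrix of (5) has a bounded inverse on the unit sphere. Therefore the step is well defined and $v=G(z)-\lambda_Q(z)z+O(\delta+1/|\lambda|)$.

It follows that $\lambda x^+=(0,G(z))+O(\delta+1/|\lambda|)$. The range of $G$ is compact and omits zero, which gives the first two claims in (12). Finally, (10) gives $y^+=O(1/\lambda^2)$, and the last claim follows. □

Define $\sigma=V^{-1/2}$, with $\sigma=0$ on $L$. If $z=\xi e_1+\zeta$ and $e_1^TA\zeta=0$, then

$$\sigma(z)=\frac{\|\zeta\|_A}{\big|\xi-(Ae_1)^TA\zeta/\|Ae_1\|^2\big|}.$$

So $\sigma$ is invariant under scaling and is locally Lipschitz where it is finite. By (6) and (7), uniformly as $\sigma(z)\to0$ with $z\notin L$,

$$V(G(z))=V(z)+4\Delta+O(\sigma),\qquad r_Q^2=\|g\|^2(c-b^2)\,\sigma^2\,(1+O(\sigma)). \tag{13}$$

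In particular, $\sigma(G(z))/\sigma(z)\to1$.

**Theorem 2** *Under Assumption A, let $\{x^k\}$ be an LS-Newton sequence that converges to $x^*$. If $m>1$, assume that the convergence is not Q-superlinear.*

(a) *If $\kappa\le2$, then $\underline r^k\to0$.*

(b) *For any $\kappa$, if $\underline r^k\to0$, then $\|x^{k+1}-x^*\|/\|x^k-x^*\|\to1/2$, and either $\underline r^k=O(\|x^k-x^*\|)$ or*

$$\liminf_{k\to\infty}\sqrt k\;\underline r^k\ \ge\ \frac{\|g\|}{2\sqrt{2\kappa-1}}. \tag{14}$$

*Proof* We first show that Lemma 3 applies for all large $k$. If $m=1$, then $\delta(x^k)\to0$. If $m>1$, then $\|x^k\|=O(\|x^{k+1}\|)$ along a subsequence, and (10) gives $\delta(x^{k+1})\to0$ along it.

Let $\lambda_k$ be the last component of $\underline\lambda(x^k)$, and let $d^k=x^{k+1}-x^k$. Whenever $\delta(x^k)\le\delta_0$, we have $\|\hat g\|\le\underline r^k+|\lambda_k|\|\hat a\|$, while (2) gives $\underline r^k\le\|H_kd^k\|$. Hence

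$$1=O\big((1+|\lambda_k|)(\|x^k\|+\|d^k\|)\big).$$

For large $k$ this implies $|\lambda_k|\ge1/\delta_0$, and then $\delta(x^{k+1})\le\delta_0$ by (12). By induction, (11) and (12) hold for all large $k$, and $\delta(x^k)=O(\|x^k\|)$. Since $\|x^k\|=O(1/|\lambda_k|)=O(\|x^{k+1}\|)$, we obtain

$$\lambda_kz^{k+1}=G(z^k)+O(\|x^{k+1}\|),\qquad\underline r^k=r_Q(z^k)+O(\|x^k\|). \tag{15}$$

(a) Let $W=1/(1+V)$, with $W=0$ on $L$. This function is continuous for $z\ne0$ and invariant under scaling. By Lemmas 1 and 2(b), $W(G(z))\le W(z)$, with equality only on $L$.

Let $\bar W=\limsup W(z^k)$. Choose a subsequence along which $W(z^{k+1})\to\bar W$ and $z^k/\|z^k\|\to\bar z$. By (15),

$$\bar W=W(G(\bar z))\le W(\bar z)\le\bar W.$$

So $\bar z\in L$ and $\bar W=0$. By (6) and (15), $\underline r^k\to0$.

(b) If $\underline r^k\to0$, then (11) gives $\lambda_kz^k\to-\gamma e_1$, and (15) gives $\lambda_kz^{k+1}\to-\gamma e_1/2$. This proves the claim on the ratio of errors. Moreover, $\sigma_k=\sigma(z^k)$ tends to zero and

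$$\sigma_{k+1}=\sigma(G(z^k))+O(\|x^k\|)=(1+o(1))\sigma_k+O(\|x^k\|). \tag{16}$$

Suppose that $\underline r^k/\|x^k\|$ is unbounded. Then so is $\theta_k=\sigma_k/\|x^k\|$. Since $\theta_{k+1}=(2+o(1))\theta_k+O(1)$, it follows that $\theta_k\to\infty$ and $\sigma_{k+1}/\sigma_k\to1$. By the ratio test, $\sum\|x^k\|/\sigma_k^3$ converges, the sum being taken over large $k$.

By (6), the component of $G(z^k)$ along $e_2^k$ has size $\asymp\sigma_k$. So, with suitable signs, (15) gives $e_2^{k+1}-e_2^k=O(\|x^k\|/\sigma_k)$. Thus $e_2^k$ converges, and $b_k,c_k,\Delta_k$ have limits $\bar b,\bar c,\bar\Delta$. From (13) and (16),

$$V(z^{k+1})-V(z^k)=4\Delta_k+O(\sigma_k+\|x^k\|/\sigma_k^3)\to4\bar\Delta.$$

Hence $V(z^k)/k\to4\bar\Delta$. Using (13), (15) and Lemma 2(a), we conclude that

$$\frac{\|g\|^2}{k(\underline r^k)^2}\to\frac{4\bar\Delta}{\bar c-\bar b^2}\le4(2\kappa-1).\qquad\square$$

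The first alternative in (b) can occur, for example when (4) is started on $L$. The next result excludes it on an open set that has $x^*$ in its closure.

**Theorem 3** *Under Assumption A, suppose that $\kappa<3$. There is $\epsilon>0$ such that, from every initial point in*

$$U=\{x:\ z\in\operatorname{int}\mathcal C,\ \ \delta(x)<\epsilon\,\sigma(z)\},$$

*LS-Newton is well defined and converges R-linearly to $x^*$. For these sequences:*

(a) *if $\underline r^k\to0$, which is always the case when $\kappa\le2$, then (14) holds;*

(b) *if $\Delta<0$ for every $e_2$, then $\liminf\underline r^k>0$.*

*Proof* On $\mathcal C$, the function $\sigma$ is bounded, $r_Q\asymp\sigma$, and $|\lambda_Q(z)|\asymp1/\|z\|$. So if $z\in\mathcal C$ and $\delta(x)$ is small, all of Lemma 3 applies. It gives $\|x^+\|\asymp\|x\|$ and $z^+=G(z)/\lambda_Q(z)+O(\delta\|z\|)$.

The set of unit vectors in $\mathcal C$ is compact. By Lemma 2(c), there are therefore $\vartheta\in(0,1)$ and $C>0$ such that, for $z\in\mathcal C$ and sufficiently small $\delta(x)$,

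$$z^+\in\mathcal C,\quad\|z^+\|_A\le\vartheta\|z\|_A,\quad\delta(x^+)\le C\|z^+\|_A,\quad\sigma(z^+)\ge\sigma(G(z))-C\delta(x).$$

For small $\epsilon$, induction shows that all iterates exist and that $\delta(x^k)\le C_1\vartheta^k\delta(x^0)$, with $C_1$ independent of $x^0$. The convergence is not Q-superlinear, so Theorem 2 applies.

Fix $\tau\in(\vartheta,1)$, or take $\tau=1$ under the hypothesis of (b). By (13), $\sigma(G(z))\ge\tau\sigma(z)$ when $\sigma(z)$ is small. On the rest of $\mathcal C$, Lemma 2(c) and compactness give $\sigma(G(z))\ge\sigma_*$ for some $\sigma_*>0$. Thus $\tilde\sigma=\min\{\sigma,\sigma_*\}$ satisfies $\tilde\sigma(z^{k+1})\ge\tau\tilde\sigma(z^k)-C\delta(x^k)$, and

$$\tilde\sigma(z^k)\ge\tau^k\left[\tilde\sigma(z^0)-\frac{CC_1\,\delta(x^0)}{\tau-\vartheta}\right].$$

Since $\tilde\sigma\asymp\sigma$ on $\mathcal C$, the bracket is positive on $U$ if $\epsilon$ is small. By (11), $\liminf\tau^{-k}\underline r^k>0$. This proves (b). It also excludes $\underline r^k=O(\|x^k\|)$, so (a) follows from Theorem 2. □

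*Remark 3* Problem (3) has $\kappa=\max\{c,1/c\}$. By Theorem 1, the number 2 in Theorem 2(a) cannot be increased, and convergence from an open set can fail for each $\kappa\ge3$. For each $\kappa\in[1,2]$, the choice $c=1/\kappa$ gives equality in (14).

*Remark 4* Suppose that $g$ is an eigenvector of $A$ with eigenvalue $\alpha$, and that all other eigenvalues lie in $(2\alpha,3\alpha)$. Then $b=0$ and $c>2$ for every $e_2$, so Theorem 3(b) applies. Its hypotheses are open conditions on $(A,g)$. Hence the failure survives small changes of $(A,g)$ and arbitrary higher-order terms.

## 4 A problem with an inequality constraint

Consider problem (28) of [2]:

$$\text{Minimize } x_1\quad\text{subject to}\quad -x_1^3+x_2^2\le0. \tag{17}$$

Its solution is the origin. The sequential quadratic programming (SQP) step minimizes $\frac12d^TH_kd+d_1$ subject to the linearized inequality. For $\xi=-x_1>0$ and $\lambda>0$, define

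$$p=\frac1{3\lambda\xi^2},\qquad w=\frac{x_2^2}{\xi^3},\qquad a=\frac{2+3p+2w}{3+4w},\qquad q=\frac{2+3w+2pw}{3+4w}.$$

Note that $a>1/2$ and $q\ge2/3$. The solution of (2) is

$$\xi^+=q\,\xi,\qquad x_2^+=(1-a)x_2,\qquad\mu=a\lambda. \tag{18}$$

As $H=\lambda\operatorname{diag}(6\xi,2)$ is positive definite and $\mu>0$, this is the unique SQP step, and the signs of $\xi$ and $\lambda$ are preserved. We have $p=a+2q-2$ and $w=(3q-2)/(2a-1)$. So the usual update $\lambda^+=\mu$ gives

$$p^+=\frac p{aq^2}=\frac{1+2(q-1)/a}{q^2},\qquad w^+=\frac{(a-1)^2}{q^3}\,w=\frac{(a-1)^2}{2a-1}\cdot\frac{3q-2}{q^3}. \tag{19}$$

**Lemma 4** *Let $p_0>0$ and $w_0\ge0$ in (19). For all large $k$ we have $a_k\ge63/62$, $1/3<p_k\le9/4$ and $w_k\le4/5$. If $w_k>0$ for all $k$, then $\liminf w_k>0$.*

*Proof* If $q\le1$, then $p^+\le q^{-2}\le9/4$. If $q>1$, then $p^+\le(4q-3)/q^2\le4/3$. So $p_k\le9/4$ for $k\ge1$.

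If $a_k<1$ for all $k\ge1$, then $w_{k+1}\le\frac{27}{32}w_k$. This gives $q_k\to2/3$ and eventually $p_{k+1}\ge2p_k$, which is impossible. So at some iteration $a\ge1$ and $p\le9/4$.

Assume these two inequalities, and put $t=1/q$. Then $a+2q\le17/4$. Hence $a<3$, $3/5<t\le3/2$, and $w^+\le\frac45t^2(3-2t)\le\frac45$. If $t\ge1$, then $p^+\ge2t-t^2$, and

$$3p^+-2w^+-1\ge\tfrac25+\tfrac15(t-1)^2(16t-7)\ge\tfrac25.$$

If $t<1$, then $a\le9/4$. So $p^+\ge(t^2+8t)/9$ and $2w^+\le\frac9{10}t^2(3-2t)\le\frac{81}{80}t$, and

$$3p^+-2w^+-1\ge\tfrac13t^2+\left(\tfrac83-\tfrac{81}{80}\right)t-1>\tfrac1{10}.$$

In both cases $p^+>1/3$ and $a^+-1=(3p^+-2w^+-1)/(3+4w^+)\ge1/62$. Induction proves the first claim.

Suppose now that $w_k>0$ for all $k$ and $\liminf w_k=0$. Take a subsequence along which $w_{k+1}\to0$ and $w_{k+1}\le w_k$. The ratios $w_{j+1}/w_j$ are eventually bounded away from zero. Hence $w_k$, $w_{k-1}$ and $w_{k-2}$ also tend to zero along it.

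At $w=0$, the recurrence for $p$ is the increasing map $\psi(p)=27p/(12p+8)$. So, along the subsequence, $\liminf p_k\ge\psi(\psi(1/3))=81/68>1$. Thus $\liminf a_k>5/3$ and $\liminf w_{k+1}/w_k>3/2$, a contradiction. □

**Theorem 4** *Apply SQP to (17) with $x_1^0<0$ and $\lambda^0>0$. Then $x^k\to0$ R-linearly, $\lambda^k\to\infty$ and $\underline\lambda(x^k)\to\infty$. If $x_2^k\ne0$ for all $k$, which holds for almost every such $(x^0,\lambda^0)$, then*

$$\underline r^k\to1\qquad\text{and}\qquad\|\nabla f(x^k)+\lambda^k\nabla h(x^k)\|\to\infty.$$

*Proof* By Lemma 4, $\lambda^k$ eventually grows geometrically, $\xi_k^2\le1/\lambda^k$ and $(x_2^k)^2\le\xi_k^3$. The remaining limits follow from Lemma 4 and the identities

$$\underline\lambda=\frac3{\xi(9\xi+4w)},\qquad\underline r^2=\frac{4w}{9\xi+4w},\qquad|2\lambda x_2|=\frac{2\sqrt w}{3p\sqrt\xi}.$$

By (18), each $x_2^k$ is an analytic function of the initial data on the connected set $\{x_1^0<0,\ \lambda^0>0\}$. It is not identically zero: for $p_0=1$ and $w_0=1/2$, the proof of Lemma 4 gives $a_j>1$ for all $j$. So its zero set has measure zero, and so does the union of these sets over $k$. □

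These are the five limits observed in [2]. The limit $1=\|\nabla f\|$ is the largest possible, since it is the residual of the zero multiplier. The exception is necessary, because $x_2^k=0$ implies $\underline r^k=0$.

On this problem, least-squares multipliers destroy convergence.

**Theorem 5** *Apply SQP to (17) with $x_1^0<0$ and $\lambda^k=\underline\lambda(x^k)$. If $x_2^k\ne0$ for all $k$, which holds for almost every such $x^0$, then $\{x^k\}$ does not converge to the minimizer.*

*Proof* Since $\underline\lambda>0$, formula (18) applies, now with $p=1+4w/(9\xi)$. Suppose that $x^k\to0$. From $\xi^+\ge8w^2/(27+36w)$ we get $w_k\to0$. Then, for large $k$,

$$(3+4w_k)(a_k-1-q_k)=w_k\left[\frac{4(3-2w_k)}{9\xi_k}-7\right]>0.$$

By (18), the positive sequence $|x_2^k|/\xi_k$ eventually increases. But it equals $\sqrt{w_k\xi_k}$, which tends to zero, a contradiction.

Finally, $x_2^k$ is analytic in $x^0$ on $\{x_1^0<0\}$, and $\partial x_2^k/\partial x_2^0=(-2/3)^k$ at $x_2^0=0$. So its zero set has measure zero. □

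## 5 Conclusions

Under Assumption A, least-squares multipliers are guaranteed to drive the KKT residual to zero along convergent, non-superlinear sequences when $\kappa\le2$. They are guaranteed to give convergence from an open set when $\kappa<3$. Neither range can be enlarged.

Even for $\kappa\le2$, there is an open set of initial points from which the error decreases geometrically and the residual decays no faster than $k^{-1/2}$. On the cusp, from almost every initial point with the stated signs, the usual method converges with the largest possible limiting least-squares residual, and the modified method does not converge to the solution.

The general theory given here does not cover larger losses of rank, singular matrices $A$, or possible superlinearly convergent sequences with $m>1$. It would be interesting to know whether similar thresholds exist in those cases.

## References

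1. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
2. Andreani, R., Martínez, J.M., Santos, L.T.: Newton's method may fail to recognize proximity to optimal points in constrained optimization. Math. Program. **160**, 547–555 (2016)
3. Andreani, R., Martínez, J.M., Santos, L.T., Svaiter, B.F.: On the behavior of constrained optimization methods when Lagrange multipliers do not exist. Optim. Methods Softw. **29**, 646–657 (2014)
4. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
5. Gill, P.E., Kungurtsev, V., Robinson, D.P.: A stabilized SQP method: global convergence. IMA J. Numer. Anal. **37**, 407–443 (2017)
6. Goodman, J.: Newton's method for constrained optimization. Math. Program. **33**, 162–171 (1985)
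7. Griewank, A., Osborne, M.R.: Analysis of Newton's method at irregular singularities. SIAM J. Numer. Anal. **20**, 747–773 (1983)
8. Tapia, R.A.: Diagonalized multiplier methods and quasi-Newton methods for constrained optimization. J. Optim. Theory Appl. **22**, 135–194 (1977)
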